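# The δ^{1/3} Convergence Rate of a Generalized Schwarz Algorithm for Plane Obstacle Problems with Regular Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the overlapping Schwarz algorithm with a constant Robin parameter for the two-sided obstacle problem for the Laplacian in the plane. The algorithm is considered at the continuous level, and its subproblems are written in exact penalty form. The interfaces are disjoint smooth arcs, the overlap is of small size $\delta$, and the parameter is of order $\delta^{-1/3}$. If the solution is nondegenerate and its free boundary is regular, interior to the domain and transversal to the interfaces, we prove convergence from every initial subdomain solution with factor $1-c\delta^{1/3}$. The exponent cannot be improved in this class. For arbitrary contact sets and bounded data, an energy error $O(\delta)$ is reached in $O(\delta^{-1/3}\log\delta^{-1})$ steps.

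**Keywords**—Obstacle problems, Generalized Schwarz algorithms, Robin conditions, Free boundaries, Convergence rate.

## 1. INTRODUCTION

Schwarz algorithms for variational inequalities go back to Lions [1]. With Dirichlet transmission conditions their rates are well understood, see [2], and they are slow when the overlap is small. Generalized, or optimized, Schwarz algorithms use Robin conditions instead [3,4]. Zhou, Zeng and Tang [5] brought this idea to obstacle problems. They proved convergence of a discrete algorithm and observed a large acceleration for suitable parameters; see also [6]. Their work leaves open how large the acceleration is and how the parameter should be chosen.

For linear model problems, Fourier analysis gives the answer. With overlap $\delta$, a parameter $p\sim\delta^{-1/3}$ improves the convergence factor from $1-O(\delta)$ to $1-O(\delta^{1/3})$. This was shown by Gander [7] for half-planes and by Gander and Xu [8] for circular decompositions. Convergence results in more general overlapping geometries are due to Loisel and Szyld [9] and Tran [10]. Without overlap, the energy method of Lions [3] extends to nonlinear monotone equations [11]. To our knowledge, no published result gives the factor $1-c\delta^{1/3}$ for a problem with a free boundary. The difficulty is that the two subproblems have different contact sets in the overlap, and these sets change at every step.

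We prove that the acceleration survives when a free boundary crosses the interfaces. We treat the Laplacian in the plane with bounded data, disjoint smooth interfaces, small $\delta$ and $p\sim\delta^{-1/3}$. The obstacles enter the subproblems through an exact penalty, so that the Robin condition holds as an equality. There are two results.

1. Whatever the contact set is, the energy error falls to $O(\delta)$ within $O(\delta^{-1/3}\log\delta^{-1})$ steps (Theorem 2).
2. Suppose that the solution is nondegenerate and that its free boundary is of class $C^2$, lies inside the domain and is transversal to the interfaces. Then, on the subdomain used at step $n$,
$$\|\nabla(u^n-u)\|\le C\delta^{-1/6}\bigl(1+\|\nabla(u^0-u)\|\bigr)\exp(-c\delta^{1/3}n)$$
for every initial subdomain solution $u^0$ (Theorem 9).

The second result is the main one. It needs no damping, no knowledge of the contact set and no assumption on the contact sets of the iterates. Both results concern the continuous algorithm; we do not analyze its discretization.

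Section 2 describes the problem and the algorithm, and Section 3 proves the first result. Section 4 contains two nonlinear energy estimates. In Section 5 we combine them with a linear estimate on the noncontact set to obtain the main theorem. Section 6 gives examples, one of which shows that the exponent is sharp.

## 2. OBSTACLE PROBLEM AND GENERALIZED SCHWARZ ALGORITHM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with piecewise smooth boundary. Let $f\in L^\infty(\Omega)$ and $\phi,\psi\in W^{2,\infty}(\Omega)$, with $\phi\le\psi$ in $\Omega$ and $\phi\le0\le\psi$ on $\partial\Omega$. We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the $L^2$ product and norm on a region or curve $G$. The obstacle problem is to find $u\in K=\{v\in H_0^1(\Omega):\phi\le v\le\psi\}$ such that
$$(\nabla u,\nabla(v-u))_\Omega\ge(f,v-u)_\Omega,\qquad\forall v\in K.\tag{1}$$

Fix $M>\max(\|f+\Delta\phi\|_\infty,\|f+\Delta\psi\|_\infty)$ and put $j(v)=M(\phi-v)^++M(v-\psi)^+$. It is well known, cf. [12], that (1) is equivalent to
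$$-\Delta u+m=f,\qquad m\in\partial j(u)\ \text{ a.e.},\tag{2}$$
with $u\in H^1_0(\Omega)$. Indeed, testing (2) with $(\phi-u)^+$ and $(u-\psi)^+$ shows that its unique solution belongs to $K$.

Let $\varrho$ be a smooth function whose zero set in $\overline\Omega$ consists of finitely many disjoint arcs, on which $\nabla\varrho\ne0$. We assume that each arc meets $\partial\Omega$ exactly at its two ends, transversally and at smooth points. Let $\Gamma=\Omega\cap\{\varrho=0\}$. For small $\delta>0$ define the following subsets of $\Omega$:
$$\Omega_1=\{\varrho<\delta\},\quad\Gamma_1=\{\varrho=\delta\},\quad D_1=\{\varrho<-\delta\},$$
$$\Omega_2=\{\varrho>-\delta\},\quad\Gamma_2=\{\varrho=-\delta\},\quad D_2=\{\varrho>\delta\}.$$
The overlap is $O=\{|\varrho|<\delta\}$. Indices of these sets are read modulo 2, so that
$$\Omega=\Omega_n\cup\Gamma_n\cup D_{n-1},\qquad\Omega_n=D_n\cup\Gamma_{n-1}\cup O.$$
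The sets $\Omega_i$ need not be connected. Thus a chain of several subdomains in red-black order is included.

**Algorithm GSA.**

Step 1. Choose $p>0$ and any $u^0\in H^1(\Omega_2)$ that vanishes on $\partial\Omega$ and solves (2) in $\Omega_2$, with multiplier $m_0$. Set $n:=1$.

Step 2. With $\nu$ the outer normal of $\Omega_n$, find $u^n\in H^1(\Omega_n)$, vanishing on $\partial\Omega$, such that
$$-\Delta u^n+m_n=f,\quad m_n\in\partial j(u^n)\ \text{ in }\Omega_n,\qquad(\partial_\nu+p)(u^n-u^{n-1})=0\ \text{ on }\Gamma_n.\tag{3}$$

Step 3. Set $n:=n+1$ and return to Step 2.

The normal derivative of $u^{n-1}$ is defined by Green's formula on $D_{n-1}$. Problem (3) is the Euler equation of a strictly convex coercive functional, so it has a unique solution.

**Remark 1.** The operator $\theta v+(1-\theta)\partial_\nu v$ of [5] corresponds to $p=\theta/(1-\theta)$. Unlike the discrete algorithm of [5], Algorithm GSA keeps a separate iterate on each subdomain, as in [3,7]. At the continuous level, a Robin equality is in general incompatible with a hard constraint up to $\Gamma_n$. This is why we use (2). The iterates may cross the obstacles, but there is no penalty error in the solution.

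Put
$$e_n=u^n-u,\qquad\mu_n=m_n-m,\qquad d_n=(u^n-u^{n-1})|_O,$$
$$A_n(G;v)=(\nabla e_n,\nabla v)_G+(\mu_n,v)_G,\qquad E_n=A_n(\Omega_n;e_n).$$
Then $|\mu_n|\le2M$ and $\mu_ne_n\ge0$, so $E_n\ge\|\nabla e_n\|^2_{\Omega_n}$. The weak form of (3) gives
$$A_n(\Omega_n;v)+A_{n-1}(D_{n-1};v)+p(d_n,v)_{\Gamma_n}=0,\qquad\forall v\in H^1_0(\Omega).\tag{4}$$

In Sections 3–5 we fix $\kappa>0$, take $\delta$ sufficiently small, and set
$$p=\kappa\delta^{-1/3},\qquad L=p^{-2}.$$
Thus $\delta$ is comparable to $p^{-3}$, and $L/\delta$ to $p$. The positive constants $c,C$, those implied by $\lesssim$, and the threshold for $\delta$ depend on the data, $\varrho$, $M$ and $\kappa$. They do not depend on $\delta$, $n$ or $u^0$.

Near $\Gamma$ we use fixed $C^2$ coordinates $(x,y)\in[-x_0,x_0]\times\overline\Gamma$, where $x=\varrho$ and $\partial\Omega$ runs along lines $y=\mathrm{const}$. At step $n$ we write $\xi=\delta+(-1)^nx$. Then $\Gamma_n=\{\xi=0\}$, $O=\{0<\xi<2\delta\}$, and $\Omega_n$ is the side $\xi>0$. For functions vanishing on $\partial\Omega$, the Poincaré and trace inequalities on $\Omega_n$ and $D_n$ hold uniformly in $\delta$.

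## 3. ERROR ESTIMATE FOR ARBITRARY CONTACT SETS

We adapt the energy argument of [3] by measuring the Robin data in a dual norm attached to the overlap. Let $X$ be the space of $v\in H^1(O)$ that vanish on $\partial\Omega$, with the Hilbert norm
$$\|v\|_X^2=\|\nabla v\|_O^2+p\|v\|_{\Gamma_1}^2+p\|v\|_{\Gamma_2}^2.$$
Integration in $\xi$ gives
$$\|v\|_O^2\lesssim\delta\|v\|_{\Gamma_1}^2+\delta^2\|\nabla v\|_O^2\lesssim L^2\|v\|_X^2.\tag{5}$$
For $v\in X$ let $v^*(y)=\sup_{0<\xi<2\delta}|v(\xi,y)|$, and define
$$Tv(\xi,y)=(1-|\xi|/L)^+\,v(2\delta|\xi|/L,y),\qquad\widetilde Tv=\operatorname{sign}(Tv)\,(|Tv|-\xi^2)^+.$$
Both functions are taken to be zero for $|\xi|\ge L$. They belong to $H^1_0(\Omega)$ and equal $v$ on $\Gamma_n$.

**Lemma 1.** *For $v\in X$ and measurable $Y\subset\Gamma$,*
$$\|\nabla Tv\|_\Omega^2\lesssim p\|v\|_X^2,\qquad\|Tv\|_{L^1(\Omega)}\lesssim p^{-5/2}\|v\|_X,$$
$$\int_{y\in Y}|\widetilde Tv|\lesssim\int_Y(v^*)^{3/2}dy,\qquad\int_{y\in Y}|\nabla\widetilde Tv|^2\lesssim p\|v\|_X^2+\int_Y(v^*)^{3/2}dy.$$

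**Proof.** A change of variable gives
$$\|\nabla Tv\|^2_\Omega\lesssim p\bigl(\|\nabla v\|_O^2+L^{-2}\|v\|_O^2\bigr),\qquad\|Tv\|_{L^1}\lesssim(pL)^{1/2}\|v\|_O,$$
and we apply (5). Next, $\widetilde Tv$ vanishes unless $\xi^2<v^*(y)$. On that set $|\widetilde Tv|\le v^*$ and $|\nabla\widetilde Tv|^2\lesssim|\nabla Tv|^2+v^*$. ∎

**Theorem 2.** *Let $\{u^n\}$ be generated by Algorithm GSA with $p=\kappa\delta^{-1/3}$ and $\delta$ sufficiently small. Then, for all $n\ge0$,*
$$E_n\lesssim p\bigl(e^{-cn/p}E_0+\delta^2\bigr),\qquad\frac1{\lceil p\rceil}\sum_{k=n+1}^{n+\lceil p\rceil}E_k\lesssim e^{-cn/p}E_0+\delta^2.\tag{6}$$

**Proof.** Define $q_n,r_n\in X$ by
$$(q_n,v)_X=p(e_n,v)_{\Gamma_{n-1}}-A_n(D_n;v),\qquad(r_n,v)_X=(\mu_n,v)_O.$$
The term $A_n(D_n;v)$ does not depend on how $v$ is extended to $D_n$, because $\Delta e_n=\mu_n$ there. Using the extension $T$ from $\Gamma_{n-1}$, together with (5), we get
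$$\|q_n\|_X^2\lesssim p(E_n+\delta^2),\qquad\|e_n\|_X^2\lesssim pE_n,\qquad\|r_n\|_X\lesssim p^{-7/2}.\tag{7}$$

Equation (4) states that $(q_{n-1},v)_X=A_n(\Omega_n;v)+p(e_n,v)_{\Gamma_n}$. Hence $q_{n-1}+q_n=e_n+r_n$, and
$$(q_{n-1}-q_n,e_n)_X=E_n+A_n(D_n;e_n)+p\bigl(\|e_n\|_{\Gamma_n}^2-\|e_n\|_{\Gamma_{n-1}}^2\bigr).$$
The second term on the right is nonnegative. The third has modulus at most $Cp\|e_n\|_O\|e_n\|_{H^1(O)}\lesssim p\delta^{1/2}E_n$, and $p\delta^{1/2}\to0$. By (7),
$$\|q_{n-1}\|_X^2-\|q_n\|_X^2=(q_{n-1}-q_n,e_n)_X+(e_n+r_n-2q_n,r_n)_X\ge\tfrac12E_n-C\delta^2.\tag{8}$$
From (7) and (8) we have $(1+c/p)\|q_n\|_X^2\le\|q_{n-1}\|_X^2+C\delta^2$. Therefore $\|q_n\|_X^2\lesssim p(e^{-cn/p}E_0+\delta^2)$. We obtain (6) by using (8) once, and then by summing it over $\lceil p\rceil$ steps. ∎

When $\delta$ is comparable to a mesh size $h$, the accuracy $O(\delta)$ is of the same order as the energy error of linear finite elements [13].

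## 4. ENERGY ESTIMATES FOR REGULAR FREE BOUNDARIES

We now remove the term $\delta^2$ from (6). Let
$$\Lambda=\{u=\phi\}\cup\{u=\psi\},\qquad U=\Omega\setminus\Lambda,\qquad t=\min(1,\operatorname{dist}(\cdot,\Lambda)).$$

**Condition R.** We have $\phi<\psi$ on $\overline\Omega$. The set $\Lambda$ is empty, or is the closure of an open set with $C^2$ boundary and is compact in $\Omega$. Every intersection of $\partial\Lambda$ with $\Gamma$ is transversal. For some $c_0>0$,
$$|m|\ge c_0\ \text{ a.e. on }\Lambda,\qquad\min(u-\phi,\psi-u)\ge c_0t^2\ \text{ in }\Omega.$$

**Remark 2.** The first inequality is strict complementarity. For smooth data, the second then follows from the quadratic behavior of $u$ at regular free boundary points [14]. For the classical plane obstacle problem, singular points are generically absent [15]. By Sard's theorem, almost every level curve of $\varrho$ is transversal to a given $C^2$ free boundary.

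Condition R is assumed in Sections 4 and 5. By transversality we may choose the coordinates so that $\Lambda$ is given near $\Gamma$ by $y\in\Sigma$, where $\Sigma$ is a finite union of closed intervals.

On $\Lambda$ the multiplier $m$ equals $f+\Delta\phi$ or $f+\Delta\psi$, so we may assume $|m|\le M-c_0$. The form of $\partial j$ then gives
$$\mu_n\operatorname{sign}e_n\ge c_0\quad\text{on }\Lambda\cap\{e_n\ne0\}.\tag{9}$$
In $U$, $\mu_n\ne0$ implies $|e_n|\ge c_0t^2$. Consequently
$$\int_{\Lambda\cap\Omega_n}|e_n|+\int_{\Omega_n}t^2\mu_n^2\lesssim E_n.\tag{10}$$

Let $\varepsilon_n=u^n-u^{n-2}$ on $\Omega_n$. On $O$ we have $\varepsilon_n=d_n+d_{n-1}$. Subtracting two consecutive equations (4) gives, for $n\ge2$,
$$\begin{aligned}&(\nabla\varepsilon_n,\nabla v)_{D_n}+(m_n-m_{n-2},v)_{D_n}+(\nabla d_n,\nabla v)_O+(m_n-m_{n-1},v)_O\\&\qquad+p(d_n,v)_{\Gamma_n}-p(d_{n-1},v)_{\Gamma_{n-1}}=0\end{aligned}\tag{11}$$
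for all $v\in H^1(\Omega_n)$ vanishing on $\partial\Omega$. We measure the size of a step by
$$V_n=\|d_n\|_X^2,\qquad B_n=\int_O\bigl(j(u^n)-j(u^{n-1})-m_{n-1}d_n\bigr),\qquad I_n=V_n+B_n+\|\nabla\varepsilon_n\|_{D_n}^2.$$
The integrand of $B_n$ is nonnegative by convexity. The next lemma uses the three-point identity for Bregman distances [16].

**Lemma 3.** *There are numbers $F_n$, $n\ge1$, with $|F_n|\lesssim E_n+E_{n-1}+pV_n$, such that*
$$F_n-F_{n-1}+cI_n\le\tfrac p2\|\varepsilon_n\|_{\Gamma_{n-1}}^2,\qquad n\ge2.$$

**Proof.** Put $\gamma_n=\frac12|\nabla e_n|^2+j(u)-j(u^n)+m_ne_n$. By convexity, $0\le\gamma_n\le\frac12|\nabla e_n|^2+\mu_ne_n$. Hence
$$F_n=\int_{\Omega_n}\gamma_n+\int_{D_{n-1}}\gamma_{n-1}+p(d_n,e_n)_{\Gamma_n}$$
has the stated bound. Wherever $u^n$ and $u^k$ are both defined,
$$\begin{aligned}\nabla(u^n-u^k)\cdot\nabla e_n+(m_n-m_k)e_n={}&\gamma_n-\gamma_k+\tfrac12|\nabla(u^n-u^k)|^2\\&+\bigl[j(u^n)-j(u^k)-m_k(u^n-u^k)\bigr].\end{aligned}$$
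Take $v=e_n$ in (11), and use this identity with $k=n-2$ on $D_n$ and $k=n-1$ on $O$. We find
$$F_n-F_{n-1}+\tfrac12\|\nabla\varepsilon_n\|_{D_n}^2+\tfrac12\|\nabla d_n\|_O^2+B_n\le p(d_{n-1},d_n)_{\Gamma_{n-1}}.$$
The lemma follows from $2d_{n-1}d_n\le\varepsilon_n^2-d_n^2$ and $V_n\lesssim\|\nabla d_n\|_O^2+p\|d_n\|_{\Gamma_{n-1}}^2$. ∎

Next we bound the error by the size of a step. Inside $\Lambda$, the errors may form thin layers of opposite signs on the two sides of the interface. We will show that $B_n$ detects these layers.

**Lemma 4.** *If $n\ge1$ and $E_n+E_{n-1}\le1$, then*
$$E_n\le\tfrac12E_{n-1}+Cp(V_n+B_n).$$

**Proof.** Write $d=d_n$, $E=E_n+E_{n-1}$ and $R=p(V_n+B_n)$. We may assume $R<E$, and we put $\theta=\max(R/E,L)\le1$.

Let $(e,\mu)$ equal $(e_n,\mu_n)$ on $\Omega_n$ and $(e_{n-1},\mu_{n-1})$ on $D_{n-1}$. The function $e$ has jump $d$ across $\Gamma_n$. Gradients of functions with a jump are taken separately on the two sides. Then (4) reads
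$$(\nabla e,\nabla v)_\Omega+(\mu,v)_\Omega+p(d,v)_{\Gamma_n}=0,\qquad\forall v\in H^1_0(\Omega).\tag{12}$$

Put $N(v)=\int_\Sigma(v^*)^{3/2}dy$. Differentiating $|v|^{3/2}$ in $\xi$ gives
$$N(v)\lesssim\|v\|_{L^1(\Lambda\cap\Omega_i)}^{1/2}\|v\|_{H^1(\Lambda\cap\Omega_i)},\qquad i=1,2.\tag{13}$$
In particular, $N(d)\lesssim E$ by (10).

*(a) Reduction to $N(d)$.* Extend $d|_{\Lambda\cap O}$ by even reflection in $y$ at the ends of $\Sigma$, with a fixed cutoff. This gives $d=d'+d''$, where $d''=0$ on $\Lambda$ and
$$\|d'\|_X+\|d''\|_X\lesssim\|d\|_X,\qquad\int_\Gamma\bigl((d')^*\bigr)^{3/2}dy\lesssim N(d).$$
Test (12) with $v=e-1_{\xi>0}(\widetilde Td'+Td'')$. Since $Td''$ vanishes on $\Lambda$, Hardy's inequality and (10) give
$$\int_{\Omega_n}|\mu\,Td''|\le\|t\mu\|_{\Omega_n}\|Td''/t\|_U\lesssim(ER)^{1/2}.$$
The boundary term is $p(d,e_{n-1})_{\Gamma_n}=O((ER)^{1/2})$. Lemma 1 bounds the other terms. Using $N(d)\lesssim E$, we obtain
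$$E_n\lesssim E^{1/2}\bigl(R+N(d)\bigr)^{1/2}.\tag{14}$$

*(b) The averaged jump.* Let $\bar d(y)$ be the mean of $d$ over $0<\xi<2\delta$, and let $\zeta(y)$ be its truncation to $[-L^2,L^2]$. Then
$$\|\bar d\|_\Gamma^2\lesssim V_n/p,\qquad\|\zeta\|_X^2\lesssim V_n,\qquad L\|\zeta_y\|_\Gamma^2\lesssim R,\qquad N(\zeta)\lesssim E.$$
The function $d-\bar d$ has a zero on almost every segment $y=\mathrm{const}$. Differentiation of $|d-\bar d|^{3/2}$ and (10) therefore give $N(d-\bar d)\lesssim(EV_n)^{1/2}$. Also $|\bar d-\zeta|^{3/2}\le\bar d^{\,2}/L$. Finally, $|\zeta|\le L^2$ implies
$$\int_\Sigma|\zeta\zeta_y|\le N(\zeta)^{1/2}\bigl(L\|\zeta_y\|^2_\Gamma\bigr)^{1/2}.$$
These estimates yield
$$N(d-\zeta)\lesssim\theta^{1/2}E,\qquad\sup_\Sigma\zeta^2\lesssim\theta^{1/2}E.\tag{15}$$

*(c) A barrier.* Choose constants $k,k'>0$ with $k|\nabla\xi|^2\ge2M$ and $k'|\nabla\xi|^2\le c_0$ near $\Gamma$. For $b\ge0$ define $\lambda\ge0$ by $\lambda^2(1/k+1/k')=2b$, and set
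$$\Pi(\xi,b)=\begin{cases}\ \ \bigl((\lambda-k\xi)^+\bigr)^2/(2k),&\xi>0,\\-\bigl((\lambda+k'\xi)^+\bigr)^2/(2k'),&\xi<0,\end{cases}\qquad\Pi(\xi,-b)=\Pi(-\xi,b).$$
For every real $b$, the function $\Pi(\cdot,b)$ has jump $b$ at $0$, while $\Pi_\xi$ is Lipschitz in $\xi$. Moreover, $\Pi$ is supported in $|\xi|\lesssim|b|^{1/2}$, and
$$|\Pi|\le|b|,\qquad|\Pi_\xi|\lesssim|b|^{1/2},\qquad|\Pi_b|\lesssim1.$$

Let $P=\Pi(\xi,\zeta(y))$ and $\hat\mu=|\nabla\xi|^2P_{\xi\xi}$. Then
$$\|P\|_{L^1(\Lambda)}+\|P_\xi\|_\Lambda^2\lesssim E,\qquad\|P_y\|_\Lambda^2\lesssim R,\qquad|P_\xi|\lesssim L.$$
We have $\hat\mu\ge2M$ where $P>0$, and $\hat\mu\ge-c_0$ everywhere. By (9),
$$\mu\le\hat\mu\quad\text{on }\Lambda\cap\{e<P\}.\tag{16}$$

We claim that every $v\in H^1_0(\Omega)$ supported in $\Lambda$ satisfies
$$|(\nabla P,\nabla v)_\Lambda+(\hat\mu,v)_\Lambda|\lesssim R^{1/2}\|\nabla v\|_\Lambda+L\|v\|_{L^1}.\tag{17}$$
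In coordinates, $(\nabla P,\nabla v)_\Lambda$ is the integral of
$$\alpha_{11}P_\xi v_\xi+\alpha_{12}(P_\xi v_y+P_yv_\xi)+\alpha_{22}P_yv_y,$$
with $C^1$ coefficients. Integration by parts turns the first term into $-(\hat\mu,v)_\Lambda+O(L\|v\|_{L^1})$. The terms containing $P_y$ are $O(R^{1/2}\|\nabla v\|_\Lambda)$.

In the remaining term, replace $\alpha_{12}v_y$ by $(\alpha_{12}v)_y$, at a cost $O(L\|v\|_{L^1})$. Then replace $P$ by $\widehat P=P-1_{\xi>0}T\zeta$, at a cost $O(R^{1/2}\|\nabla v\|_\Lambda)$. Since $\widehat P$ has no jump,
$$\iint\widehat P_\xi(\alpha_{12}v)_y\,d\xi\,dy=\iint\widehat P_y(\alpha_{12}v)_\xi\,d\xi\,dy=O(R^{1/2}\|\nabla v\|_\Lambda).$$
This proves (17).

*(d) Comparison.* On $\Lambda$ put
$$Z=1_{\xi>0}\widetilde T(d-\zeta),\qquad h=(P-e+Z)^+.$$
The function $h$ has no jump. By Lemma 1, (10) and (15),
$$\|\nabla Z\|_\Lambda^2+\|Z\|_{L^1(\Lambda)}\lesssim\theta^{1/2}E,\qquad\|\nabla h\|_\Lambda^2+\|h\|_{L^1(\Lambda)}\lesssim E.$$
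Since $E\le1$, Nash's inequality in the plane gives $\|h\|_\Lambda^2\lesssim\|h\|_{L^1(\Lambda)}\|h\|_{H^1(\Lambda)}\lesssim E^{3/2}$.

Let $r=\theta^{-1/8}E^{1/4}$ and $\omega=\min(1,\operatorname{dist}(\cdot,U)/r)$. Then $\|h\nabla\omega\|_\Lambda^2\lesssim\theta^{1/4}E$. The function $v=\omega^2h$, extended by zero, satisfies $\|\nabla v\|_\Lambda^2+\|v\|_{L^1}\lesssim E$.

Where $e\ge P$ we have $0\le v\le|Z|$. Together with (16), this gives $(\mu-\hat\mu,v)_\Lambda\le C\|Z\|_{L^1(\Lambda)}$. From (12) and (17) we now get $(\nabla(P-e),\nabla v)_\Lambda\le C\theta^{1/2}E$. Hence
$$\|\nabla(\omega h)\|_\Lambda^2=(\nabla(P-e+Z),\nabla v)_\Lambda+\|h\nabla\omega\|_\Lambda^2\lesssim\theta^{1/4}E.$$
The same argument with all signs reversed applies to $\tilde h=(\Pi(\xi,-\zeta)+e-Z)^+$. By (13),
$$N(\omega h)+N(\omega\tilde h)\lesssim\theta^{1/8}E.\tag{18}$$

*(e) The estimate of $N(\zeta)$.* Fix a large constant $C_1$ and split $\Sigma$ into three parts.

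The first part consists of the points within distance $C_1r$ of $\partial\Sigma$. By (15), it contributes at most $Cr\sup_\Sigma|\zeta|^{3/2}\lesssim\theta^{1/4}E$ to $N(\zeta)$. For all other $y\in\Sigma$ we have $\omega=1$ across the overlap.

The second part consists of the remaining $y$ for which
$$|\zeta|\le C_1\bigl(h^*+\tilde h^*+(d-\zeta)^*\bigr).$$
By (15) and (18), it contributes $O(\theta^{1/8}E)$.

Let $y$ lie in the third part. By symmetry we may assume $\zeta(y)>0$. Put $\ell=\min(\delta,c\zeta^{1/2})$ with $c$ small. For $0<\xi<\ell$, the formula for $\Pi$ gives
$$\Pi(\xi,\zeta)\ge c_1\zeta,\qquad-\Pi(\xi,-\zeta)\le(1-c_1)\zeta,$$
where $c_1>0$ depends only on $k,k'$. Therefore
$$e_n\ge c_1\zeta-|Z|-h,\qquad e_{n-1}=e_n-d\le-c_1\zeta+|Z|+\tilde h+|d-\zeta|.$$
Since $|Z|\le(d-\zeta)^*$ and $C_1$ is large, we have $e_n\ge c_1\zeta/2$ and $e_{n-1}<0$ there.

Convexity gives $j(u^n)\ge j(u)+me_n$ and $j(u^{n-1})\le j(u)+m_{n-1}e_{n-1}$. So the integrand of $B_n$ is at least $-\mu_{n-1}e_n$. By (9), this is at least $c_0c_1\zeta/2$ for $0<\xi<\ell$. Since $\zeta^{1/2}/\ell\lesssim L/\delta\lesssim p$, the third part contributes $O(pB_n)=O(\theta E)$.

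Thus $N(\zeta)\lesssim\theta^{1/8}E$, and by (15) the same bound holds for $N(d)$. Now (14) gives $E_n\lesssim\theta^{1/16}E$. Hence there is a fixed $\theta_0>0$ such that $\theta\le\theta_0$ implies $E_n\le E/3$, that is, $E_n\le E_{n-1}/2$. If $\theta>\theta_0$, then $R>\theta_0E$, because $L<\theta_0$ for small $\delta$. The lemma holds in both cases. ∎

## 5. CONVERGENCE THEOREM

It remains to absorb the right-hand side in Lemma 3. We first show that, after an initial phase, the nonlinearity is confined to distance $o(1/p)$ from $\Lambda$.

By Theorem 2 there is an integer $n_0\ge5$ such that
$$n_0\le C_2\,p\log\frac{1+E_0}{\delta^2},\qquad E_n\lesssim p^{-5}\quad\text{for }n\ge n_0-3.\tag{19}$$
Put $s=p^{-9/8}$. Then $\delta\le s$, and $ps\to0$ as $\delta\to0$.

**Lemma 5.** *For $n\ge n_0-2$ we have $m_n=0$ on $\Omega_n\cap\{t>s\}$. For $n\ge n_0$,*
$$s^{-2}\|\varepsilon_n\|^2_{D_n\cap\{t<2s\}}+s^{-1}\|\varepsilon_n\|^2_{\Gamma_{n-1}\cap\{t<2s\}}\lesssim\|\nabla\varepsilon_n\|^2_{D_n}.\tag{20}$$

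**Proof.** Since $\mu_ne_n\ge0$, the function $|e_n|$ is subharmonic, and it remains so when extended by zero across $\partial\Omega$. The mean value inequality on discs of radius $c\delta$, the embedding $H^1\subset L^{48}$ and (19) give
$$|e_n|\lesssim\delta^{-1/24}p^{-5/2}\lesssim p^{-19/8}$$
on $\Omega_n\setminus\{0<\xi<\delta\}$. The same bound holds for $e_{n-1}$ on $\{0<\xi<\delta\}$.

By (11), $d_n$ satisfies a homogeneous Robin condition on $\Gamma_n$, and $d_n\Delta d_n=(m_n-m_{n-1})d_n\ge0$ in $O$. Both the Robin term and the multiplier term have the favorable sign in Moser's iteration [17, Chapter 8]. That iteration, on balls of radius $c\delta$ intersected with $O$, gives $|d_n|\lesssim\delta^{-1/24}\|d_n\|_{L^{48}(O)}$ on $\{0<\xi<\delta\}$. Hence
$$\|e_n\|_{L^\infty(\Omega_n)}\lesssim p^{-19/8}=o(s^2),\qquad n\ge n_0-2.$$
Condition R now gives $\phi<u^n<\psi$ where $t>s$. This proves the first assertion.

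We next use the nondegeneracy argument of [14]. Suppose that $B(z,s)\subset\Lambda\cap\Omega_n$ and $e_n(z)>0$. By (9), the function $e_n-c_0|\cdot-z|^2/4$ is subharmonic on $B(z,s)\cap\{e_n>0\}$. The maximum principle gives $\sup e_n\ge c_0s^2/4$, a contradiction. The case $e_n(z)<0$ is the same. So, for $n\ge n_0$, the function $\varepsilon_n$ vanishes at all points of $\Lambda\cap D_n$ farther than $s$ from $\partial\Lambda\cup\Gamma_n$.

By transversality, every point of $\overline D_n\cap\{t<2s\}$ is within distance $Cs$ of a disc of radius $s$ in $D_n$ on which $\varepsilon_n=0$. The scaled Poincaré and trace inequalities, summed over a covering of bounded multiplicity, give (20). ∎

We now introduce linear operators that do not depend on $\delta$. Let
$$U_1=U\cap\{\varrho<0\},\qquad U_2=U\cap\{\varrho>0\},\qquad\mathcal H=L^2(\Gamma\cap U).$$
From now on, norms and products without a subscript are those of $\mathcal H$. Let $S_i$ be the Dirichlet-to-Neumann operator of $U_i$, that is, the self-adjoint operator in $\mathcal H$ with quadratic form
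$$g\mapsto\min\{\|\nabla v\|_{U_i}^2:\ v\in H^1_0(U),\ v=g\text{ on }\Gamma\cap U\}.$$
We identify $g$ with its harmonic extension to $U_i$, continued by zero on $\Lambda$. We have $S_i\ge c$. The two forms are equivalent, by reflection in $x$ and a cutoff. Let $S$ be their form sum.

**Lemma 6.** *Let $\sigma\in\mathcal H$ and $i\in\{1,2\}$.*

*(i) The function $g=S_i^{-1}\sigma$ satisfies $\|g\|_{H^1(\Gamma)}+\|\nabla g\|_{U_i}\lesssim\|\sigma\|$, and $\|\nabla g\|^2_{U_i\cap\{t<\tau\}}\lesssim\tau\|\sigma\|^2$ for all $\tau>0$.*

*(ii) The function $S^{-1}\sigma$ is in the domain of $S_i$, and $\|S_iS^{-1}\sigma\|\lesssim\|\sigma\|$.*

**Proof.** By density we may take $\sigma$ smooth with compact support in $\Gamma\cap U$.

(i) The energy estimate gives $\|\nabla g\|_{U_i}\lesssim\|\sigma\|$. The Dirichlet and Neumann parts of $\partial U_i$ meet at angles less than $\pi$. Hence $|\nabla g|=O(r^{-1/2+\beta})$, for some $\beta>0$, at distance $r$ from these corners [18]. This justifies Rellich's identity
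$$\int_{\partial U_i}\bigl(|\nabla g|^2\,\mathbf a\cdot\nu-2\,\partial_\nu g\ \mathbf a\cdot\nabla g\bigr)=O(\|\nabla g\|_{U_i}^2),$$
where $\mathbf a$ is the coordinate field $\partial_x$ times a cutoff in $x$. The field is tangent to the Dirichlet part, so the integrand vanishes there. It is transversal to $\Gamma$, so $\|g_y\|^2\lesssim\|\sigma\|^2+\|\sigma\|\|g_y\|$. As $g$ vanishes at the ends of $\Gamma\cap U$, the first estimate follows.

For the second we use a translation argument in the manner of Savaré [19]. We may assume that $\tau$ is small. Let $\Psi_\tau$ be the flow of a $C^1$ field that is supported near $\partial\Lambda$, is tangent to $\Gamma$, and points strictly into $\Lambda$ along $\partial\Lambda$. Then $g_\tau=g\circ\Psi_\tau$ is admissible and vanishes on $\{t<c\tau\}$. Since $g$ minimizes $\frac12\|\nabla v\|^2_{U_i}-(\sigma,v)$,
$$\tfrac12\|\nabla(g_\tau-g)\|_{U_i}^2=\tfrac12\|\nabla g_\tau\|_{U_i}^2-\tfrac12\|\nabla g\|_{U_i}^2-(\sigma,g_\tau-g)\lesssim\tau\|\nabla g\|_{U_i}^2+\tau\|\sigma\|\|g_y\|.$$
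Restricting the left side to $\{t<c\tau\}$ proves (i).

(ii) The function $S^{-1}\sigma$ is the trace of $\int_{\Gamma\cap U} G(\cdot,z')\sigma(z')\,dz'$, where $G$ is the Dirichlet Green function of $U$. By the jump relation, its normal derivative from $U_i$ is
$$\tfrac12\sigma(z)+\int_{\Gamma\cap U}\partial_{\nu(z)}G(z,z')\sigma(z')\,dz'.$$
Let $t_U=\operatorname{dist}(\cdot,\partial U)$. The logarithmic part of $G$ contributes a bounded kernel, because $\Gamma$ is smooth. The $z$-gradient of the regular part is $O(1/t_U(z))$, by the maximum principle in $z'$. We also have the standard bound $|\nabla_zG|\lesssim|z-z'|^{-1}$ on $\Gamma$, because $\partial U$ is $C^2$ near $\overline\Gamma$.

Together these show that the kernel is $O\bigl(1/(t_U(z)+t_U(z'))\bigr)$. By transversality, $t_U$ is comparable on $\Gamma\cap U$ to the distance from the ends of its arcs. Hilbert's integral inequality gives (ii). ∎

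**Lemma 7.** *Suppose that $w_n,r_n\in\mathcal H$ satisfy*
$$w_n+w_{n-1}+pS_n^{-1}(w_n-w_{n-1})=r_n,\qquad k<n\le l,\tag{21}$$
*where the index of $S_n$ is read modulo 2. Then*
$$\sum_{n=k+1}^l\|w_n+w_{n-1}\|^2\lesssim p\|w_k\|^2+\sum_{n=k+1}^l\|r_n\|^2.$$

**Proof.** Equation (21) determines $w_n$ linearly from $w_{n-1}$ and $r_n$. So we may treat the two terms on the right separately.

Suppose that all $r_n$ vanish, and put $v=w_n-w_{n-1}$. Then
$$\|w_n+w_{n-1}\|^2=p^2\|S_n^{-1}v\|^2\lesssim p^2(S_n^{-1}v,v)=p\bigl(\|w_{n-1}\|^2-\|w_n\|^2\bigr),$$
and the sum telescopes.

Now suppose that $w_k=0$. Continue the recursion with $r_n=0$ for $n>l$. The sequence $w_n$ stays bounded by the preceding identity. For complex $|\lambda|<1$ and $i=1,2$, define
$$Y_i=\sum(w_n+w_{n-1})\lambda^n,\qquad\sigma_i=p\sum(w_n-w_{n-1})\lambda^n,\qquad R_i=\sum r_n\lambda^n,$$
where the sums run over $n>k$ with $n\equiv i\pmod2$. Let $Y_\pm=Y_1\pm Y_2$, $\sigma_\pm=\sigma_1\pm\sigma_2$ and $\tau=(1-\lambda)/(1+\lambda)$. Then $\operatorname{Re}\tau>0$, and
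$$Y_i+S_i^{-1}\sigma_i=R_i,\qquad Y_+=\frac{\sigma_+}{p\tau},\qquad Y_-=\frac{\tau\sigma_-}p.\tag{22}$$
Write $\|R\|=\|R_1\|+\|R_2\|$, and define $\|\sigma\|$ in the same way. By Parseval's identity on circles of radius tending to 1, it suffices to prove $\|Y_\pm\|\lesssim\|R\|$. Replacing $\lambda$ by $-\lambda$ only changes signs and interchanges $Y_+$ and $Y_-$. So we may assume $|\tau|\le1$.

By (22), the sum $\sum_i(Y_i,\sigma_i)=\frac12(Y_+,\sigma_+)+\frac12(Y_-,\sigma_-)$ has nonnegative real part. Hence $\sum_i(S_i^{-1}\sigma_i,\sigma_i)\le\|R\|\|\sigma\|$. The forms of $S_1^{-1}$ and $S_2^{-1}$ are equivalent, so $|(S_i^{-1}\sigma_i,\sigma_\pm)|\lesssim\|R\|\|\sigma\|$. Using (22) again,
$$\frac{\|\sigma_+\|^2}{p|\tau|}+\frac{|\tau|\,\|\sigma_-\|^2}p=|(Y_+,\sigma_+)|+|(Y_-,\sigma_-)|\lesssim\|R\|\|\sigma\|.$$
Since $|\tau|\le1$, this gives $|\tau|\|\sigma\|/p\lesssim\|R\|$. Therefore $\|Y_-\|\lesssim\|R\|$.

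To estimate $Y_+$, let $g=(p\bar\tau+S/2)^{-1}Y_+$. Then $\|Sg\|\le2\|Y_+\|$, and $\|S_ig\|\lesssim\|Y_+\|$ by Lemma 6(ii). Pair the equation $p\tau Y_+=\sum_iS_i(R_i-Y_i)$ with $g$. The result is
$$\|Y_+\|^2=(R_1-\tfrac12Y_-,S_1g)+(R_2+\tfrac12Y_-,S_2g)\lesssim\|R\|\|Y_+\|.$$
Thus $\|Y_+\|\lesssim\|R\|$. ∎

**Lemma 8.** *For $l>k\ge n_0$,*
$$\sum_{n=k+1}^l\|\varepsilon_n\|^2_{\Gamma_{n-1}}\lesssim V_k+s\sum_{n=k+1}^lI_n.$$

**Proof.** Let $w_n\in\mathcal H$ be the trace of $d_n$ on $\Gamma_n\cap U$, regarded as a function of $y$. Then $p\|w_n\|^2\lesssim V_n$. Let $\eta=\min(1,(t/s-1)^+)$.

The traces of $d_n$ on $\Gamma_n$ and $\Gamma_{n-1}$ differ by $O((\delta V_n)^{1/2})$ in $L^2$. With (20), this gives
$$\bigl\|(\eta\varepsilon_n)|_{\Gamma_{n-1}}-w_n-w_{n-1}\bigr\|^2\lesssim sI_n,\qquad\|\varepsilon_n\|^2_{\Gamma_{n-1}}\lesssim\|w_n+w_{n-1}\|^2+sI_n.\tag{23}$$

Take $\sigma\in\mathcal H$ with $\|\sigma\|=1$, and let $g=S_n^{-1}\sigma$. Transport $g$ to $D_n$ by a diffeomorphism that changes only the coordinate $x$ and has derivative $\mathrm{Id}+O(\delta)$. This map preserves $\Lambda$. Extend the result across $O$ independently of $x$, and call it $\tilde g$. Lemma 6(i) and Poincaré's inequality give
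$$s^{-1}\|\tilde g\|_{D_n\cap\{t<2s\}}+\|\nabla\tilde g\|_{D_n\cap\{t<2s\}}\lesssim s^{1/2},$$
$$\|g\|_{\Gamma\cap\{t<Cs\}}\lesssim s,\qquad\|\nabla(\eta\tilde g)\|_O\lesssim\delta^{1/2}.$$

Test (11) with $v=\eta\tilde g$. The multiplier terms vanish by Lemma 5. By (20) and the bounds above,
$$\begin{aligned}(\nabla\varepsilon_n,\nabla v)_{D_n}&=(\nabla(\eta\varepsilon_n),\nabla\tilde g)_{D_n}+\int_{D_n}\nabla\eta\cdot(\tilde g\nabla\varepsilon_n-\varepsilon_n\nabla\tilde g)\\&=\bigl((\eta\varepsilon_n)|_{\Gamma_{n-1}},\sigma\bigr)+O\bigl((sI_n)^{1/2}\bigr).\end{aligned}$$
The term $(\nabla d_n,\nabla v)_O$ is $O((\delta V_n)^{1/2})$. Arc length on $\Gamma_1$ and $\Gamma_2$ is $(1+O(\delta))\,dy$. So the two boundary terms add up to
$$p(w_n-w_{n-1},g)+O\bigl(ps(\|w_n\|+\|w_{n-1}\|)\bigr).$$
We now use (23), the inequality $ps\le1$, and the fact that $\sigma$ is arbitrary. It follows that $w_n$ satisfies (21) with $\|r_n\|^2\lesssim s(I_n+V_{n-1})$. Lemma 7 and (23) give the assertion. ∎

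**Theorem 9.** *In the setting of Section 2, assume Condition R and fix $\kappa>0$. There are $\delta_0,c,C>0$ with the following property. If $0<\delta<\delta_0$ and $p=\kappa\delta^{-1/3}$, then for every choice of $u^0$ in Step 1 the iterates of Algorithm GSA satisfy*
$$\|\nabla(u^n-u)\|_{\Omega_n}\le C\delta^{-1/6}\bigl(1+\|\nabla(u^0-u)\|_{\Omega_2}\bigr)\exp(-c\delta^{1/3}n),\qquad n\ge0.$$

**Proof.** Put $J_n=E_n+pI_n$. For $n\ge n_0-1$, (19) gives $V_n\lesssim p^{-4}$, $B_n\lesssim\|d_n\|_{L^1(O)}\lesssim p^{-5/2}$ and $\|\nabla\varepsilon_n\|^2_{D_n}\lesssim p^{-5}$. Thus $J_n\lesssim1$ for these $n$.

Let $l>k\ge n_0$. Sum the inequality of Lemma 3 and apply Lemma 8:
$$c\sum_{n=k+1}^lI_n\le|F_k|+|F_l|+CpV_k+Cps\sum_{n=k+1}^lI_n.$$
For small $\delta$ the last term is absorbed, since $ps=p^{-1/8}$. Lemma 4 gives
$$\sum_{n=k+1}^lE_n\le E_k+Cp\sum_{n=k+1}^lI_n.$$
Hence, with $Q=Cp>1$,
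$$\sum_{n=k+1}^lJ_n\le Q(J_{k-1}+J_k)+Q(J_{l-1}+J_l).\tag{24}$$

We show that the last term can be dropped. Put $a_l=\sum_{n=k+1}^lJ_n-Q(J_{k-1}+J_k)$. For $l\ge k+2$, (24) reads $a_l\le Q(a_l-a_{l-2})$, that is, $a_l\ge a_{l-2}/(1-1/Q)$. If some $a_l$ were positive, the sequence would grow exponentially. This is impossible, because $J_n$ is bounded.

So the tails $b_k=\sum_{n>k}J_n$ satisfy
$$b_k\le Q(J_{k-1}+J_k)=Q(b_{k-2}-b_k),\qquad k\ge n_0.$$
It follows that $b_{n_0}\lesssim p$ and $b_k\le b_{k-2}/(1+1/Q)$. Therefore $E_n\lesssim p\,e^{-c(n-n_0)/p}$ for $n>n_0$. In particular, $E_n\lesssim p\,e^{-cn/(2p)}$ for $n\ge2n_0$.

For $n\le2n_0$, (19) gives $\delta^2\le(1+E_0)e^{-n/(2C_2p)}$, and we use Theorem 2. In both cases,
$$E_n\lesssim p(1+E_0)e^{-cn/p}.$$
Since $E_0\lesssim1+\|\nabla e_0\|^2_{\Omega_2}$, the theorem follows on taking square roots. ∎

**Remark 3.** The undamped parallel algorithm, which solves both subproblems at each step, consists of two interleaved sequences of the kind above. Theorems 2 and 9 apply to each of them.

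## 6. EXAMPLES

In the first example, $\Omega$ is the unit disc, $f=-8$, $\phi=-1$ and $\psi=1$. The solution is radial, and the contact set is a smaller disc, from which $u-\phi$ grows quadratically. Condition R holds whenever the arcs of $\Gamma$ are nowhere tangent to its boundary. The arcs may be curved and may cross the free boundary at any nonzero angle.

The second example shows that the exponent in Theorem 9 is sharp. It is the Fourier calculation of [7] on a rectangle. Let $\Omega=(-1,1)\times(0,\pi)$, $\varrho=x$, $f=0$, $\phi=-1$ and $\psi=1$. Then $u=0$, and Condition R holds with $\Lambda$ empty. For any $p>0$, any integer $k\ge1$ and small $\alpha\ne0$, Algorithm GSA has the iterates
$$u^n=\alpha\beta_k^n\sinh\bigl(k(1-(-1)^nx)\bigr)\sin ky,\qquad\beta_k=\frac{p\sinh k(1-\delta)-k\cosh k(1-\delta)}{p\sinh k(1+\delta)+k\cosh k(1+\delta)}.$$
If $p\ge\delta^{-1/3}$, then $|\beta_1|\ge1-C\delta^{1/3}$. If $p\le\delta^{-1/3}$ and $k=\lceil\delta^{-2/3}\rceil$, then
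$$|\beta_k|\ge\frac{k-p}{k+p}\,e^{-2k\delta}\ge1-C\delta^{1/3}.$$
Thus no constant parameter gives a better exponent on the class covered by Theorem 9. In the Dirichlet limit $p\to\infty$ we have $\beta_1\ge1-C\delta$.

When Condition R fails, for instance at a singular free boundary point or a tangency with $\Gamma$, Theorem 2 still applies. We do not know whether the conclusion of Theorem 9 remains true in those cases.
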